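\documentclass[12pt,reqno]{article}
\usepackage[margin=18mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathscr E}
\newcommand{\D}{\mathscr D}
\newcommand{\Ent}{\mathrm{Ent}_\mu}
\newcommand{\Var}{\mathrm{Var}_\mu}
\newcommand{\one}{\mathbf 1}
\newcommand{\bSP}{\beta_{\mathrm{SP}}}
\newcommand{\bSL}{\beta_{\mathrm{SL}}}
\newcommand{\bWL}{\beta_{\mathrm{WL}}}
\newcommand{\bWP}{\beta_{\mathrm{WP}}}

\title{\bf A short proof of the Chen--Yang relations between
super-Poincar\'e and log-Sobolev type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

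\begin{document}
\maketitle

\begin{abstract}
For a conservative symmetric Dirichlet form on a probability space, Chen and Yang related the
rate function of the super-Poincar\'e inequality to those of the weak and super log-Sobolev
inequalities, in both directions. We give a short, self-contained proof of their four
implications under the same hypotheses: a weak Poincar\'e inequality for one of them, and a
growth condition on the rate function for two others. The main tool is an exact decomposition
$f^2=\sum_n f_n^2$ with an arbitrarily small relative loss of energy. Two of the original
formulas need a minor correction, as we show by examples.
\end{abstract}

\section{Introduction}

Throughout, $(\E,\D(\E))$ is a symmetric Dirichlet form on the space $L^2(\mu)$ of a
probability space $(\Omega,\mathscr F,\mu)$. We assume that it is conservative:
\begin{equation}\label{cons}
1\in\D(\E),\qquad \E(f,1)=0\quad\text{for all } f\in\D(\E).
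\end{equation}
Write $\E(f)=\E(f,f)$, $\mu(f)=\int_\Omega f\,d\mu$, and
\[
\Var(f)=\mu(f^2)-\mu(f)^2,\qquad \Ent(f^2)=\mu(f^2\log f^2)-\mu(f^2)\log\mu(f^2).
\]
The log-Sobolev inequality of Gross \cite{G} bounds $\Ent(f^2)$ by a multiple of $\E(f)$, and
the Poincar\'e inequality does the same for $\Var(f)$. This note concerns four variants in which
the constant is replaced by a function of a parameter.

\begin{defn}
A \emph{rate function} is a non-increasing map from $(0,\infty)$ to $[0,\infty)$. Each
inequality below is required for all $s>0$ and $f\in\D(\E)$, with the indicated rate function.
\begin{itemize}
\item[(1)] \emph{Super-Poincar\'e inequality} (SPI):\quad
$\mu(f^2)\le s\E(f)+\bSP(s)\mu(|f|)^2$.
\item[(2)] \emph{Super log-Sobolev inequality} (SLSI):\quad
$\Ent(f^2)\le s\E(f)+\bSL(s)\mu(f^2)$.
\item[(3)] \emph{Weak log-Sobolev inequality} (WLSI):\quad
$\Ent(f^2)\le \bWL(s)\E(f)+s\|f\|_\infty^2$.
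\item[(4)] \emph{Weak Poincar\'e inequality} (WPI):\quad
$\Var(f)\le \bWP(s)\E(f)+s\|f\|_\infty^2$.
\end{itemize}
\end{defn}

These are due, in order, to Wang \cite{W}, Davies and Simon \cite{DS}, Cattiaux, Gentil and
Guillin \cite{CGG}, and R\"ockner and Wang \cite{RW}. Their consequences for spectra and
semigroups are treated in those papers and in the monograph \cite{Wbook}.

Several links between them are known. Wang \cite{W} compared SPI with $F$-Sobolev inequalities,
and Biroli and Maheux \cite{BM} compared SLSI with Nash type inequalities. For diffusions,
\cite[Proposition 3.4]{CGG} passes from WLSI to SPI through capacities. Recently Chen and Yang
\cite{CY} treated general Dirichlet forms and gave formulas for passing from $\bSP$ to $\bWL$ or
$\bSL$, and back. \emph{Our purpose is to prove their two main theorems by a shorter and more
elementary argument.}

To state them, put
\[
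\xi_1(t)=\inf_{r>0:\ t\bSP(r)<1}\frac{r}{1-t\bSP(r)},\qquad
\xi_2(t)=\inf_{r>0:\ \bSL(r)<t}\frac{r}{t-\bSL(r)},\qquad t>0,
\]
with $\inf\emptyset=+\infty$. The function $\xi_1$ is non-decreasing. Given $\delta\ge2$, call
an integer $n_0\ge2$ \emph{admissible} if $\xi_1(\delta^{-n_0+1})<\infty$. This holds as soon as
$\delta^{n_0-1}>\bSP(1)$. The letters $j,k,m,n$ denote integers, and
\[
\kappa_q=1+\frac{\pi^2}{(\log q)^2},\qquad q>1.
\]

\begin{thm}\label{t1}
Fix $\delta\ge2$.
\begin{itemize}
\item[(1)] Assume SPI and WPI, and let $n_0$ be admissible. If $\xi_1(\delta^{-n_0+1})>0$, then
WLSI holds with
\begin{equation}\label{r1}
\bWL(s)=C_1\inf\Big\{\max_{n_0\le n\le k}n\xi_1(\delta^{-n+1}):\
k\ge n_0,\ C_2k\delta^{-k}\le s\Big\},
\end{equation}
where $C_2=\log\delta$ and $C_1>0$ does not depend on $s$. If $\xi_1(\delta^{-n_0+1})=0$, then
WLSI holds with a constant rate function.

\item[(2)] Assume WLSI, and assume that for some $\theta\ge0$,
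\begin{equation}\label{h2}
\lim_{n\to\infty}\frac{\bWL(\delta^{-n}n^{-\theta})}{n}=0.
\end{equation}
Then for every $c\in(0,\log\delta)$, SPI holds with
\begin{equation}\label{r2}
\bSP(s)=C_3\inf\Big\{\delta^k:\ k\ge n_0,\
\sup_{n\ge k}\frac{\bWL(\delta^{-n}n^{-\theta})}{n}\le cs\Big\},
\end{equation}
where $C_3$ and $n_0$ depend only on $c$ and $\delta$. In particular, $c=1$ is allowed when
$\delta>e$.
\end{itemize}
\end{thm}

\begin{thm}\label{t2}
Fix $\delta\ge2$.
\begin{itemize}
\item[(1)] Assume SPI and $\lim_{n\to\infty}n\xi_1(\delta^{-n+1})=0$, and let $n_0$ be
admissible. Then SLSI holds with
\begin{equation}\label{r3}
\bSL(s)=(\log\delta)(1+N_0(s)),\qquad
N_0(s)=\sup\big\{n\ge n_0:\ C_4n\xi_1(\delta^{-n+1})>s\big\},
\end{equation}
where $C_4=2\kappa_\delta\log\delta$, and $N_0(s)=n_0$ if the set is empty.

\item[(2)] Assume SLSI. Then for every $n_0\ge1$, SPI holds with
\begin{equation}\label{r4}
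\bSP(s)=\inf\big\{\delta^k:\ k\ge n_0,\ \xi_2(k\log\delta)\le s\big\}.
\end{equation}
\end{itemize}
\end{thm}

Three remarks compare these statements and their proofs with earlier work.
\begin{itemize}
\item[(i)] The rate functions are those of \cite[Theorems 1.2 and 1.3]{CY}, with several
constants made explicit. (There they are frozen for $s$ beyond some $s_0$, which only enlarges
them.) We have made two corrections, and Example \ref{ex} shows that both are needed.

First, \eqref{r2} is printed in \cite{CY} with $c=1$ and $\delta\ge2$, although the proof there
gives an unspecified $c>0$. We prove the printed formula for $\delta>e$ and show that it can
fail for $\delta<e$. For $\delta=e$ we get every $c<1$ and do not decide $c=1$. One is always
free to take $\delta>e$, since \eqref{h2} just says that $\bWL(s)=o(\log(1/s))$ as $s\to0$,
whatever $\delta$ and $\theta$ are; see \eqref{grid}.

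Second, the positivity of $\xi_1(\delta^{-n_0+1})$ is taken for granted in \cite{CY}. It is
automatic when $\bSP$ is unbounded, because the values of $r$ allowed in $\xi_1(t)$ then stay
away from $0$. When it fails, the right side of \eqref{r1} is identically zero.

\item[(ii)] In \cite{CY} all four implications use the truncation method of
\cite{Maz,BCLS,W}, together with an energy estimate quoted from \cite{Wbook}. The two that end
in SPI also use the median and duality lemmas \cite[Lemmas 2--4]{BCR}. The one that ends in
WLSI also uses Rothaus' inequality and \cite[Proposition 1.3]{RW}. None of these results is
assumed here.

Theorem \ref{t2}(2) needs only Jensen's inequality. For the other three statements we keep the
classical idea of working at one scale of $f$ at a time, but we use pieces whose squares add
up exactly to $f^2$. Both consequences of SPI then come from the single estimate \eqref{tail}.
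In the converse direction we apply WLSI to each piece with $s$ equal to the measure of its
support. The errors add up to a small multiple of $\mu(f^2)$, so no convergent series has to be
arranged and $\theta$ plays no role. The small values of $f$ are handled by a pointwise bound.
The range $c<\log\delta$ comes for free, because $\kappa_q\to1$ as $q\to\infty$.

\item[(iii)] Lemma \ref{split} is modelled on the IMS localization formula for Schr\"odinger
operators \cite[Section 3.1]{CFKS}, with the partition of unity taken in the variable
$\log f^2$. The other ingredients are known, and we include their short proofs. Jensen's
inequality is used as in \cite{BM} and \cite[Lemma 3.1]{Mah}. Estimate \eqref{FK} is the usual
way to apply SPI on a small set; see \cite{W}, \cite[Lemma 6]{Z} and \cite{CY}. Step 2 of Lemma
\ref{fromSP} reproves the case of \cite[Proposition 1.3]{RW} that we need. Bounding part of the
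entropy by the variance, as in Step 3, is a standard device; compare \cite{GGM}.
\end{itemize}

The next two examples account for the corrections in (i).

\begin{example}\label{ex}
\leavevmode
\begin{itemize}
\item[(1)] Let $\mu$ be the standard Gaussian measure on $\R$ and $\E(f)=\mu(|f'|^2)$. By
\cite{G}, WLSI holds with $\bWL\equiv2$. If $c>\log\delta$, then SPI with the function
\eqref{r2} fails for small $s$, whatever $C_3$ and $n_0$ are.

\item[(2)] Let $\mu$ be uniform on $\{0,1\}$ and $\E(f)=(f(1)-f(0))^2$. Then WPI holds, and SPI
holds with $\bSP\equiv2$. For all $\delta>2$ and $n_0\ge2$, WLSI with the function \eqref{r1}
fails for small $s$, whatever $C_1$ and $C_2$ are.
\end{itemize}
\end{example}

\section{Proof of Main Theorems}

We begin with the decomposition, and then give one lemma for each of the hypotheses SPI, WLSI
and SLSI. These inequalities are homogeneous, so $f\ne0$ may be normalized freely. For
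$0\neq g\in L^2(\mu)$ we have
\begin{equation}\label{basic}
\mu(|g|)^2\le\mu(g\ne0)\,\mu(g^2),\qquad
\Ent(g^2)\ge\mu(g^2)\log\frac{\mu(g^2)}{\mu(|g|)^2}.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. For the second, take $\mu(g^2)=1$ and apply
Jensen's inequality to the probability measure $g^2\mu$, which gives
$\mu(g^2\log(1/|g|))\le\log\mu(|g|)$.

\begin{lemma}\label{split}
Let $q>1$ and $f\in\D(\E)$. There are $f_n\in\D(\E)$, $n\in\Z$, such that $f_n=0$ outside
$A_n:=\{q^{n-1}<f^2<q^{n+1}\}$ and
\[
\sum_nf_n^2=f^2,\qquad \sum_n\E(f_n)\le\kappa_q\,\E(f).
\]
\end{lemma}

\begin{proof}
Define a continuous curve $\Phi=(\phi_n)_{n\in\Z}:\R\to\ell^2(\Z)$ as follows. Put $\Phi(0)=0$.
For $q^n\le x^2\le q^{n+1}$ put
\[
\phi_n(x)=x\cos\omega,\qquad \phi_{n+1}(x)=x\sin\omega,\qquad
\omega=\frac\pi2\Big(\frac{\log x^2}{\log q}-n\Big),
\]
and let the other coordinates be zero. Then $|\Phi(x)|^2=x^2$, and on each of these intervals
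$|\Phi'|^2=1+(x\omega')^2=\kappa_q$. Hence
\begin{equation}\label{lip}
\sum_n\big(\phi_n(x)-\phi_n(y)\big)^2\le\kappa_q(x-y)^2,\qquad x,y\in\R.
\end{equation}

Take $f_n=\phi_n(f)$. The energy bound follows from \eqref{lip} by the usual proof that
contractions reduce energy. Indeed, the semigroup $P_t$ of $\E$ is symmetric and positivity
preserving, and $P_t1=1$ by \eqref{cons}. As $t\downarrow0$, the quantity
$\E_t(g)=t^{-1}\mu(g(g-P_tg))$ increases to $\E(g)$ if $g\in\D(\E)$, and to $\infty$ otherwise
\cite[Sections 1.3 and 1.4]{FOT}. If $g$ takes the value $x_i$ on $B_i$ for a finite partition
$(B_i)$ of $\Omega$, then for any function $\phi$,
\[
\E_t(\phi(g))=\frac1{2t}\sum_{i,j}\big(\phi(x_i)-\phi(x_j)\big)^2\mu(\one_{B_i}P_t\one_{B_j}).
\]
So $\sum_{|n|\le N}\E_t(\phi_n(g))\le\kappa_q\E_t(g)$ for such $g$, and by continuity in
$L^2(\mu)$ also for $g=f$. Now let $t\downarrow0$ and then $N\to\infty$.
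\end{proof}

\begin{lemma}\label{fromSP}
Assume SPI. Let $\delta\ge2$, let $n_0$ be admissible, and put $a_n=n\xi_1(\delta^{-n+1})$ and
$C_4=2\kappa_\delta\log\delta$.
\begin{itemize}
\item[(1)] If $m\ge n_0$ and $\sup_{n\ge m}a_n<\infty$, then for all $f\in\D(\E)$,
\[
\Ent(f^2)\le C_4\Big(\sup_{n\ge m}a_n\Big)\E(f)+m(\log\delta)\,\mu(f^2).
\]
\item[(2)] If WPI holds, there is $C>0$ such that for all $k\ge n_0$ and $f\in\D(\E)$,
\[
\Ent(f^2)\le\Big(C+C_4\max_{n_0\le n\le k}a_n\Big)\E(f)
+(\log\delta)\,k\delta^{-k}\|f\|_\infty^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Inserting the first bound of \eqref{basic} in SPI gives, for $g\in\D(\E)$,
\begin{equation}\label{FK}
\mu(g^2)\le\xi_1(t)\,\E(g)\qquad\text{if }\mu(g\ne0)\le t\text{ and }\xi_1(t)<\infty.
\end{equation}
Let $\mu(f^2)=1$ and $f^2\le\delta^k$, where $n_0\le m\le k$ and we allow $k=\infty$. Apply
Lemma \ref{split} with $q=\delta$. On $\{f^2>\delta^m\}$ only the pieces with $m\le n\le k$ can
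be nonzero, and $\mu(f_n\ne0)\le\delta^{-n+1}$ by Markov's inequality. So \eqref{FK} and
$n+1\le2n$ give
\begin{equation}\label{tail}
\int_{\{f^2>\delta^m\}}f^2\log f^2\,d\mu
\le(\log\delta)\sum_{n=m}^k(n+1)\mu(f_n^2)
\le C_4\Big(\sup_{m\le n\le k}a_n\Big)\E(f).
\end{equation}
The integral over $\{f^2\le\delta^m\}$ is at most $m\log\delta$. Taking $k=\infty$ proves (1).

\medskip
\textbf{Step 2.} Assume WPI from now on. Let $\mu(f)=0$, $\mu(f^2)=1$ and $t=\delta^{-n_0+1}$,
and put $g=(f\wedge t^{-1/2})\vee(-t^{-1/2})$. Both $g$ and $f-g$ are contractions of $f$, and
$\mu(f\ne g)\le t$. By WPI with $s=t/4$ and by \eqref{FK},
\[
1\le2\Var(g)+2\mu\big((f-g)^2\big)\le2\big(\bWP(t/4)+\xi_1(t)\big)\E(f)+\tfrac12 .
\]
By \eqref{cons} and homogeneity, there is therefore $C_P>0$ such that $\Var(f)\le C_P\E(f)$ for
all $f\in\D(\E)$.

\medskip
\textbf{Step 3.} Since $\E(|f|)\le\E(f)$, it suffices to prove (2) for bounded $f\ge0$ with
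$\mu(f^2)=1$. If $\|f\|_\infty^2>\delta^k$, then
\[
\Ent(f^2)\le\log\|f\|_\infty^2\le(\log\delta)\,k\delta^{-k}\|f\|_\infty^2,
\]
because $x^{-1}\log x$ decreases on $[e,\infty)$ and $\delta^k\ge4$.

Otherwise, write $\Ent(f^2)=\mu(f^2\log f^2-f^2+1)$. Where $f^2>\delta^{n_0}$, the integrand is
at most $f^2\log f^2$, and \eqref{tail} applies with $m=n_0$. Elsewhere, the inequality
$\log x\le x-1$ bounds it by $(f^2-1)^2\le4\delta^{n_0}(f-1)^2$. As $0\le\mu(f)\le1$,
\[
\mu\big((f-1)^2\big)=2-2\mu(f)\le2\Var(f)\le2C_P\E(f).
\]
This proves (2) with $C=8\delta^{n_0}C_P$.
\end{proof}

\begin{lemma}\label{fromWL}
Assume WLSI. Let $v\in(0,1)$ and $\eta\ge0$ be such that $\bWL(r)\le\eta\log(1/r)$ for
$0<r\le v$. Then for all $q>1$ and $f\in\D(\E)$,
\[
\Big(1-\frac{2q^2}{\log(1/v)}\Big)\mu(f^2)\le\kappa_q\,\eta\,\E(f)+\frac{\sqrt q}{v}\,\mu(|f|)^2.
\]
\end{lemma}

\begin{proof}
Normalize $f$ so that $\mu(|f|)=v$, apply Lemma \ref{split}, and put $v_n=\mu(A_n)$. Let
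$n\ge1$. Then $v_n\le\mu(|f|>1)\le v$. If $v_n>0$, then \eqref{basic} and WLSI with $s=v_n$ give
\[
\mu(f_n^2)\log(1/v_n)\le\Ent(f_n^2)\le\bWL(v_n)\E(f_n)+v_nq^{n+1}.
\]
Since $v_nq^{n-1}\le\mu(f^2\one_{A_n})$, it follows that
\[
\mu(f_n^2)\le\eta\,\E(f_n)+\frac{q^2}{\log(1/v)}\,\mu(f^2\one_{A_n}),
\]
and this is trivial if $v_n=0$. Sum over $n\ge1$, noting that each point lies in at most two of
the sets $A_n$. The remaining pieces satisfy
$\sum_{n\le0}f_n^2\le f^2\one_{\{f^2<q\}}\le\sqrt q\,|f|$, so they contribute at most
$\sqrt q\,v=\sqrt q\,v^{-1}\mu(|f|)^2$ to $\mu(f^2)$.
\end{proof}

\begin{lemma}\label{fromSL}
Assume SLSI, and let $\xi_2(t)<\infty$. Then $\mu(f^2)\le\xi_2(t)\E(f)+e^t\mu(|f|)^2$ for all
$f\in\D(\E)$.
\end{lemma}

\begin{proof}
Let $\mu(f^2)=1$. We may assume $e^t\mu(|f|)^2<1$. Then \eqref{basic} and SLSI give
$t\le\Ent(f^2)\le r\E(f)+\bSL(r)$ for every $r>0$. Hence $1\le\xi_2(t)\E(f)$.
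\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
Theorem \ref{t1}(1) is Lemma \ref{fromSP}(2). If $a_{n_0}>0$, take $C_1=C_4+C/a_{n_0}$. If
$a_{n_0}=0$, then $a_n=0$ for all $n\ge n_0$, and $\bWL\equiv C$ works. Theorem \ref{t2}(1) is
Lemma \ref{fromSP}(1) with $m=N_0(s)+1$, which is finite because $a_n\to0$. Theorem \ref{t2}(2)
is Lemma \ref{fromSL} with $t=k\log\delta$. The set in \eqref{r4} is nonempty because
$\xi_2(t)\to0$ as $t\to\infty$.

For Theorem \ref{t1}(2), let $\gamma_k=\sup_{n\ge k}\bWL(\delta^{-n}n^{-\theta})/n$, so that
$\gamma_k\to0$ by \eqref{h2}. If $\delta^{-j-1}<r\le\delta^{-j}$ with $j\ge k\ge1$, then the
monotonicity of $\bWL$ gives
\begin{equation}\label{grid}
\frac{\bWL(r)}{\log(1/r)}\le\frac{(j+1)\gamma_k}{j\log\delta}
\le\frac{(k+1)\gamma_k}{k\log\delta}.
\end{equation}
Choose $q$ with $c\kappa_q<\log\delta$. When $k\log\delta\ge4q^2$, Lemma \ref{fromWL} with
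$v=\delta^{-k}$ yields
\[
\mu(f^2)\le\frac{\kappa_q(k+1)}{k\log\delta-2q^2}\,\gamma_k\,\E(f)
+2\sqrt q\,\delta^k\mu(|f|)^2 .
\]
The fraction tends to $\kappa_q/\log\delta<1/c$, so it is at most $1/c$ for all $k$ from some
$n_0=n_0(c,\delta)$ on. This gives \eqref{r2} with $C_3=2\sqrt q$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex}]
(1) Fix a nonzero $\psi\in C_c^1((0,1))$ and let $f(x)=e^{x^2/4}\psi(x-a)$ with $a>0$. Then
$\E(f)=(a^2/4+O(a))\mu(f^2)$ as $a\to\infty$, and $\mu(|f|)^2\le e^{-a^2/2}\mu(f^2)$ by
\eqref{basic}. Take $a^2=4\lambda/s$ with $\lambda\in(0,1)$. Then SPI forces
\[
\bSP(s)\ge\big(1-\lambda-O(\sqrt s)\big)e^{2\lambda/s},\qquad s\to0.
\]
For the function \eqref{r2}, however, $s\log\bSP(s)\to2(\log\delta)/c$. This is a contradiction
once $\lambda>(\log\delta)/c$.

(2) Here $\Var(f)=\E(f)/4$ and $\mu(f^2)\le2\mu(|f|)^2$. With $\bSP\equiv2$ we have $\xi_1(t)=0$
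for $t<1/2$, so \eqref{r1} gives $\bWL\equiv0$. For $f=\one_{\{0\}}$, WLSI would then read
$\frac12\log2\le s$.
\end{proof}

\end{document}
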